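# The Source Condition Can Be Necessary for Convergence of the Continuous Gauss–Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous regularized Gauss–Newton method is considered for an equation $\varphi(x)=0$ in Hilbert space, with exact data, a solution $\hat x$ and $\|\varphi''\|\le N$. With a suitable regularization function $\alpha(t)$, the method converges from every point $\hat x+\varphi'^*(\hat x)w$ with $N\|w\|<1$. This set is shown to be the largest possible, apart from the case $N\|w\|=1$. For any prescribed injective, not boundedly invertible operator $\varphi'^*(\hat x)\varphi'(\hat x)$ in a separable space, an injective $C^\infty$ operator $\varphi$ is constructed for which even weak convergence to $\hat x$, with no rate, forces the initial point to have the above form with $N\|w\|\le1$. One operator serves for all $\alpha$ decreasing to zero with $\limsup|\dot\alpha|/\alpha<2$, and for the discrete method with any bounded ratio $\alpha_k/\alpha_{k+1}\ge1$. Its second derivative at $\hat x$ is not compact, and this is proved to be unavoidable.

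*Keywords:* continuous Gauss–Newton method; source condition; domain of convergence; converse theorem.

## 1. Introduction

We study the equation
$$\varphi(x)=0,\tag{1.1}$$
where $\varphi$ maps a real Hilbert space $H_1$ into a real Hilbert space $H_2$. The standing assumption is the following.

**Condition A.** The operator $\varphi$ is twice continuously Fréchet differentiable, $\|\varphi''(x)\|\le N$ on $H_1$ with $N>0$, and $\varphi(\hat x)=0$.

If $\varphi'$ has no bounded inverse, one can apply Bakushinskii's iteratively regularized Gauss–Newton method [2]:
$$x_{k+1}=x_k-[\varphi'^*(x_k)\varphi'(x_k)+\alpha_kI]^{-1}[\varphi'^*(x_k)\varphi(x_k)+\alpha_k(x_k-x_0)],\tag{1.2}$$
where, for some constant $r$,
$$\alpha_k>0,\qquad \alpha_k\to0,\qquad 1\le\alpha_k/\alpha_{k+1}\le r.\tag{1.3}$$
Airapetyan, Ramm and Smirnova [1] introduced its continuous analog
$$\dot x=-[\varphi'^*(x)\varphi'(x)+\alpha(t)I]^{-1}[\varphi'^*(x)\varphi(x)+\alpha(t)(x-x_0)],\qquad x(0)=x_0.\tag{1.4}$$
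Their convergence theorem assumes that $\hat x-x_0=\varphi'^*(\hat x)\varphi'(\hat x)v$ with $v$ small. In Remark 2.4 of [1] they state, without proof, that a restriction of this type is necessary. They also observe that for an injective derivative the representation itself, without smallness, holds on a dense set of initial points. This raises two questions. Which restriction is really necessary? Does the method converge from a dense set of points near $\hat x$?

Later work weakened the sufficient conditions; see [5, 7, 8] for (1.2) and [9] for (1.4). When only smoothness of $\varphi$ is assumed, the standard hypothesis is the source condition
$$x_0-\hat x=\varphi'^*(\hat x)w\tag{1.5}$$
with $N\|w\|$ sufficiently small. The bound $N\|w\|<1$ goes back to the rate theorem of Engl, Kunisch and Neubauer for Tikhonov regularization [6]. Weaker source conditions have been treated under structural assumptions on $\varphi$. Jin and Tautenhahn [8, Sec. 2] describe the analysis without such assumptions as an open problem.

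In the opposite direction there are the converse theorems of Neubauer [11] for linear problems and of Bakushinskii, Kokurin and coauthors [3, 4] for nonlinear ones. They derive a source representation from a given *rate* of convergence. For a linear injective operator, convergence alone implies nothing, since it takes place for every $x_0$. Mascarenhas [10] gives a divergence example of a different kind, for the finite-dimensional Gauss–Newton method with line search. We know of no earlier result in which convergence alone implies (1.5) for an injective ill-posed problem.

Our purpose is to find the set of initial points from which Condition A guarantees convergence of (1.4), when $\limsup|\dot\alpha|/\alpha<2$. For every injective ill-posed linearization in a separable space, its closure turns out to be the ellipsoid given by (1.5) with $N\|w\|\le1$. Moreover, a single operator fails at all points outside this ellipsoid. In particular, the answer to the second question is negative in general.

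Section 2 contains the statements. Sufficiency is proved in Section 3. The operator is constructed and analyzed in Section 4, which is the main part of the paper. Section 5 deals with compact second derivatives.

## 2. Domain of Convergence and Main Theorems

We first fix the class of regularization functions.

**Definition 2.1.** A positive nonincreasing function $\alpha\in C^1[0,\infty)$ is *admissible* if $\alpha(t)\to0$ and $\limsup_{t\to\infty}|\dot\alpha(t)|/\alpha(t)<2$. The *domain of convergence* $D(\varphi)$ is the set of those $x_0$ for which the solution of (1.4) tends to $\hat x$ for at least one admissible $\alpha$.

**Remark 2.2.** The function $\alpha$ may depend on $x_0$ and $\varphi$ in any way. The hypotheses of Theorem 2.3 of [1] imply $\sup|\dot\alpha|/\alpha<1$, so all functions allowed there are admissible. So are all decaying power laws, and $\alpha_0e^{-\beta t}$ for $0<\beta<2$. Under Condition A, problem (1.4) has a unique solution on $[0,\infty)$ for every $x_0$; see Section 3.

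Put
$$\mathcal E=\{\hat x+\varphi'^*(\hat x)w:\ N\|w\|\le1\}.$$

**Theorem 2.3.** *Let Condition A and (1.5) hold, with $0<\theta:=N\|w\|<1$. Let $\alpha$ be admissible and*
$$2\theta\alpha(0)>N^2\|x_0-\hat x\|^2,\qquad |\dot\alpha(t)|/\alpha(t)<2(1-\sqrt\theta)\quad(t\ge0).$$
*Then $N\|x(t)-\hat x\|<\sqrt{2\theta\alpha(t)}$ for all $t\ge0$.*

The main result is the following converse.

**Theorem 2.4.** *Let $H_1$ be separable, $\hat x\in H_1$, $N>0$ and $H_2=H_1\oplus\ell^2$. Let $T$ be a bounded, selfadjoint, nonnegative, injective operator in $H_1$ with no bounded inverse. There is a $C^\infty$ operator $\varphi:H_1\to H_2$ which satisfies Condition A and has these properties:*

**(i)** *$\varphi'^*(\hat x)\varphi'(\hat x)=T$, the operator $\varphi$ is injective, and $\varphi'(x)$ is injective for every $x$;*

**(ii)** *if, for some admissible $\alpha$, the solution of (1.4) converges weakly to $\hat x$, then $x_0\in\mathcal E$;*

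**(iii)** *if, for some sequence satisfying (1.3) with some $r$, the iterates (1.2) converge weakly to $\hat x$, then $x_0\in\mathcal E$.*

**Corollary 2.5.** *For this operator the closure of $D(\varphi)$ is $\mathcal E$. Hence $D(\varphi)$ is nowhere dense, and it is relatively compact if $T$ is compact.*

Indeed, $\mathcal E-\hat x$ is the image of a closed ball under $T^{1/2}$. It is therefore closed, and it lies in a proper subspace. The two inclusions follow from Theorems 2.3 and 2.4.

**Remark 2.6.** If $0\le\kappa<1/2$, there is a $v$ with $T^\kappa v\notin\operatorname{Ran}T^{1/2}$. Then neither method converges to $\hat x$ from $\hat x+\epsilon T^\kappa v$, however small $\epsilon\ne0$ is. Additional smoothness of $x_0-\hat x$ cannot replace the bound on $w$ either: under the representation $\hat x-x_0=Tv$ of [1], convergence requires $N\|T^{1/2}v\|\le1$.

Theorem 2.4 concerns convergence of the whole trajectory with exact data. It does not exclude approach to $\hat x$ along a sequence of times. We also leave open the case $N\|w\|=1$, and functions with $\limsup|\dot\alpha|/\alpha\ge2$, such as the faster exponentials in the experiments of [1].

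In our example $\varphi''(\hat x)$ is not compact. The last theorem shows that this must be so.

**Theorem 2.7.** *Let Condition A hold and let the range of $\varphi'(\hat x)$ be nonclosed. Suppose that the bilinear operator $\varphi''(\hat x)$ maps bounded sets to relatively compact sets. Then there is an $x_0\in D(\varphi)$ with $x_0-\hat x\notin\operatorname{Ran}\varphi'^*(\hat x)$.*

Replacing $\varphi(x)$ by $N\varphi(\hat x+x/N)$ only translates and dilates the trajectories of (1.2) and (1.4). So in all proofs we take $\hat x=0$ and $N=1$.

## 3. Proof of Theorem 2.3

As in [1], we show that the trajectory cannot reach the boundary of a ball. Here the ball shrinks with $t$, and the two Taylor remainders are estimated together. This is what gives the constant $1$.

We begin with facts valid for every $x_0$. Let $v$ be the right-hand side of (1.4) at given $x$ and $\alpha$, and put
$$\rho=\varphi(x)+\varphi'(x)v,\qquad p=x+v-x_0.$$
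The vector $v$ minimizes $\|\rho\|^2+\alpha\|p\|^2$. Hence
$$\varphi'^*(x)\rho+\alpha p=0,\qquad \|\rho\|^2+\alpha\|p\|^2\le J:=\|\varphi(x)\|^2+\alpha\|x-x_0\|^2.\tag{3.1}$$
Along (1.4),
$$\dot J=-2\|\varphi'(x)\dot x\|^2-2\alpha\|\dot x\|^2+\dot\alpha\|x-x_0\|^2\le0.$$
Thus $J\le\|\varphi(x_0)\|^2$, and $\dot x$ is bounded on bounded time intervals. Since the vector field is locally Lipschitz in $x$, the solution is unique and global.

Write $A=\varphi'(0)$, $B=\varphi'(x)$ and $X=x+\dot x$. Equation (1.4) becomes
$$(B^*B+\alpha I)X=B^*R+\alpha x_0,\qquad R=Bx-\varphi(x)=\int_0^1s\,\varphi''(sx)(x,x)\,ds.\tag{3.2}$$
Substitute $x_0=B^*w+(A-B)^*w$ and take the scalar product with $X$. Since $(R+\alpha w,BX)-\|BX\|^2\le\frac14\|R+\alpha w\|^2$, we get
$$\alpha\|X\|^2\le\frac{\|R\|^2+\alpha^2\theta^2}{4}-\alpha\int_0^1\Big(w,\varphi''(sx)\big(x,X-\tfrac s2x\big)\Big)ds.\tag{3.3}$$

Suppose that $\|x\|^2$ reaches $2\theta\alpha$, and consider the first time at which it does. Then $\|R\|\le\theta\alpha$, so the first term on the right of (3.3) is at most $\alpha\theta\|x\|^2/4$. Put $e=x/\|x\|$, $d=\dot x/\|x\|$ and $g=(e,d)$. We obtain
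$$\|e+d\|^2\le\theta\Big(\frac14+\int_0^1\|(1-\tfrac s2)e+d\|\,ds\Big).$$
For $a\ge1/2$,
$$\|ae+d\|\le\frac{a^2+\|ae+d\|^2}{2a}\le a+g+\|d\|^2.$$
Therefore $1+2g+\|d\|^2\le\theta(1+g+\|d\|^2)$. As $\theta<1$ and $\|d\|^2\ge g^2$, it follows that
$$(1+g)^2\le\theta(1+g+g^2).$$
This excludes $g\ge0$. For $-1\le g<0$ it gives $(1+g)^2\le\theta$. So $g\le\sqrt\theta-1$ in every case, and
$$\frac{d}{dt}\ln\frac{\|x\|^2}{\alpha}=2g+\frac{|\dot\alpha|}{\alpha}<0.$$
This is impossible when $\|x\|^2/\alpha$ first reaches $2\theta$ from below. $\square$

## 4. Proof of Theorem 2.4

If $x_0\notin\mathcal E$, some vector $z$ separates $x_0$ from $\mathcal E$. We attach infinitely many coordinates to each $z$ in a countable dense set. Along a convergent trajectory, those attached to a separating vector are unstable.

Instability alone is not enough, because $x_0$ may place all these coordinates at their unstable equilibria. We therefore add to $\varphi$ a very weak one-sided term, which acts only when $\alpha$ is small and displaces the coordinate from its equilibrium. The coordinate then becomes large either before or after this term acts. This contradicts the boundedness of the trajectory.

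Throughout, $S=T^{1/2}$.

### 4.1. The one-sided terms

Let $0<\delta<1/10$ and $n\in\mathbb N$. Choose a convex function $\ell\in C^\infty(\mathbb R)$ such that
$$\ell=0\ \text{ on }[\delta/2,\infty),\qquad \ell'<0\ \text{ on }(-\infty,\delta/2),\qquad \ell'=-1\ \text{ on }(-\infty,\delta/2-\delta^4].$$
Modify $-\ell^n$ on $(-\infty,-1/\delta)$ so that it stays smooth, keeps a positive derivative there, and is affine near $-\infty$. Multiply it by a number $\mu>0$ so small that the resulting function $h$ satisfies
$$|h^{(k)}|\le e^{-3/\delta}\quad\text{on }\mathbb R,\qquad 1\le k\le1/\delta.\tag{4.1}$$
Thus $h\le0\le h'$, and $h=-\mu\ell^n$ on $[-1/\delta,\infty)$. On this interval the convexity of $\ell$ gives $hh''\ge(1-1/n)h'^2$. Integrating $(hh')'=h'^2+hh''$, we find
$$-h(u)h'(u)\ge\Big(2-\frac1n\Big)\int_u^\delta h'(s)^2ds,\qquad 0<u\le\delta.\tag{4.2}$$

Let $\nu>0$ be the smaller of the minima of $-h$ and $h'$ on $[-1/\delta,\delta/4]$. Define
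$$a_1=\delta^2\nu^4,\qquad a_2=a_1e^{-16/\sqrt{a_1}},\qquad L=\frac1{\delta a_2},\qquad \sigma=\delta^2a_2e^{-2L}.\tag{4.3}$$
Then $\sigma\le a_2\le a_1\le\nu\le e^{-3/\delta}\le\delta$. Finally, put
$$b(s)=h(\delta+s)-\sigma h(\delta-s).$$
The function $b$ vanishes for $|s|\le\delta/2$, has a positive derivative elsewhere, and satisfies (4.1). All these objects are now fixed as functions of $(\delta,n)$.

### 4.2. The operator

Choose a sequence of triples
$$(m_j,c_j,n_j)\in\mathbb N\times(\mathbb Q\cap(0,1])\times\mathbb N,\qquad m_j\le j,$$
in which every triple occurs infinitely often. Let $U=\{y:\|Sy\|<1\}$.

**Lemma 4.1.** *There are an orthonormal sequence $e_j$, a sequence $y_m\in U$ dense in $U$, and numbers $0<\delta_j<10^{-j}$, such that $(y_m,e_j)=0$ for $j\ge m$ and*
$$\|\delta_j^{-1}Se_j-Sz_j\|<\sigma_j,\qquad \|Sz_j\|+2\delta_j<1.\tag{4.4}$$
*Here $z_j=c_jy_{m_j}$ and $\sigma_j=\sigma(\delta_j,n_j)$.*

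**Proof.** The operator $S$ is not bounded below on any closed subspace of finite codimension. Otherwise its range would be closed, and $T$ would be boundedly invertible.

Take a sequence of nonzero vectors $\zeta_m\in U$ dense in $U$. We construct the vectors inductively, moving the earlier ones slightly at each step.

At step $j$, put $y_j=\zeta_j$, let $z$ be the current value of $c_jy_{m_j}$, and choose a small $\delta_j<10^{-j}$ with $\delta_j\|z\|\le1$. Then choose a unit vector $g$, orthogonal to $e_1,\dots,e_{j-1},y_1,\dots,y_j$, with $\|Sg\|<\delta_j\sigma_j/2$. Let $W$ be the rotation of the plane spanned by $z$ and $g$ which takes $g-\delta_jz$ to a positive multiple of $g$. Extend it by the identity on the orthogonal complement.

Put $e_j=g$, and replace all $2j$ vectors by their images under $W$. Scalar products are preserved, and now
$$e_j-\delta_jz_j=(1+\delta_j^2\|z\|^2)^{1/2}g.$$
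This gives the first inequality in (4.4). Also $\|W-I\|\le\delta_j\|z\|$, independently of $g$. So the second inequality and $\|Sy_j\|<1$ hold if $\delta_j$ was chosen small enough.

These three inequalities are strict. They therefore survive any further displacement of the vectors by at most some $\tau_j>0$. At step $j$ we require in addition that $\delta_j$ be so small that each vector moves by less than $2^{-j}\min(1,\tau_1,\dots,\tau_{j-1})$.

Then all vectors converge, and their limits satisfy the required inequalities and orthogonality relations. Since $\|y_m-\zeta_m\|\le2^{1-m}$ and $U$ has no isolated points, the limits $y_m$ are dense in $U$. $\square$

Write $s_j=(x,e_j)$, and let $b_j$ be the function $b$ for $(\delta_j,n_j)$. Define
$$\varphi(x)=\Big(Sx+\sum_{j=1}^\infty\frac{s_j^2}{2\delta_j}Se_j,\ \ \big(b_j(s_j)\big)_{j\ge1}\Big).\tag{4.5}$$

**Lemma 4.2.** *The operator (4.5) is of class $C^\infty$ and satisfies Condition A and assertion (i). Moreover, $\mathcal E=\{Sw:\|w\|\le1\}$.*

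**Proof.** By (4.4), $\|\delta_j^{-1}Se_j\|\le1-\delta_j$. So the first component is a continuous polynomial of degree two. The second is $C^\infty$ by (4.1), since for each $k\ge1$ the series of $k$-th derivatives converges uniformly. As $|b_j''|\le\delta_j$,
$$\|\varphi''(x)(v,\tilde v)\|\le\sum_j|(v,e_j)(\tilde v,e_j)|\le\|v\|\,\|\tilde v\|.$$
Also $\varphi(0)=0$ and $\varphi'(0)v=(Sv,0)$. This gives the formulas for $T$ and $\mathcal E$.

Suppose that $\varphi(x)=\varphi(\tilde x)$, and put $v=x-\tilde x$. If $(v,e_j)\ne0$, the equality $b_j(s_j)=b_j(\tilde s_j)$ forces $|s_j|,|\tilde s_j|\le\delta_j/2$. Summing over these $j$ in the first component, we get
$$S\Big(v+\sum_j\omega_j(v,e_j)e_j\Big)=0,\qquad \omega_j=\frac{s_j+\tilde s_j}{2\delta_j},\quad|\omega_j|\le\frac12.$$
The sum has norm at most $\|v\|/2$, and $S$ is injective, so $v=0$. The same argument with $\omega_j=s_j/\delta_j$ shows that $\varphi'(x)v=0$ implies $v=0$. $\square$

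### 4.3. Reduction to a scalar equation

Assume that $x_0\notin\mathcal E$ and that a trajectory of (1.4) or (1.2), with parameters as in (ii) or (iii), converges weakly to $0$. By the uniform boundedness principle the trajectory is bounded.

We use $v,\rho,p$ from (3.1), with $v=\dot x$ or $v=x_{k+1}-x_k$. Since $\varphi$ is bounded on bounded sets,
$$\|x\|\le C,\qquad\|\rho\|\le C,\qquad\|p\|\le C/\sqrt\alpha.\tag{4.6}$$
The letter $C$ denotes positive constants which may depend on the trajectory, the regularization and the vector $z$ below, but not on time or on $j$.

The set $\mathcal E$ is closed and convex, with support function $\|Sy\|$. By separation and scaling, the open set $\{y:\|Sy\|<1<-(x_0,y)\}$ is nonempty. Hence we can fix $m$ with
$$-(x_0,y_m)>1.\tag{4.7}$$
Write $\rho=(\rho^0,(\rho^j)_{j\ge1})$. For $z=cy_m$, with $c\in(0,1]$ rational, put
$$\lambda=-(\rho^0,Sz)/\alpha.$$

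**Lemma 4.3.** *For all sufficiently large times $\lambda=(p,\nabla\Theta(x))$, where*
$$\Theta(x)=(x,z)-\sum_{i<m}(z,e_i)\big[s_i-\delta_i\ln(1+s_i/\delta_i)\big].$$
*Along the trajectory $\Theta(x)\to0$, and $\nabla\Theta(x)\to z$ in norm.*

**Proof.** By weak convergence, $|s_i|<\delta_i/2$ for all $i<m$ from some time on. The gradient is
$$V=z-\sum_{i<m}\frac{s_i}{\delta_i+s_i}(z,e_i)e_i,$$
and both limits follow.

For $i\ge m$ we have $(V,e_i)=0$. For $i<m$ we have $b_i'(s_i)=0$ and $(V,e_i)=\delta_i(z,e_i)/(\delta_i+s_i)$. Differentiating (4.5), we obtain $\varphi'(x)V=(Sz,0)$. Now take the scalar product of the first relation in (3.1) with $V$. $\square$

**Lemma 4.4.** *Let $z_j=z$, and let $\delta,h,b,\sigma$ correspond to the index $j$. Put $u=\delta+(x,e_j)$ and $\eta=\delta+(x_0,e_j)$. Then at all times*
$$\big|(v,e_j)-\eta-(\lambda-1)u\big|\le Ce^{-3/\delta}/\alpha,\tag{4.8}$$
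$$\Big(1+\frac{h'(u)^2}{\alpha}\Big)(v,e_j)=\eta+(\lambda-1)u-\frac{h(u)h'(u)}{\alpha}+\varepsilon,\qquad|\varepsilon|\le\frac{C\sigma}{\alpha}.\tag{4.9}$$

**Proof.** The first component of $\varphi'(x)e_j$ is $u\delta^{-1}Se_j$. So the scalar product of the first relation in (3.1) with $e_j$ gives
$$(v,e_j)+u-\eta=-\frac u\alpha(\rho^0,\delta^{-1}Se_j)-\frac{b'(s_j)\rho^j}{\alpha}.$$
By (4.4) and (4.6), the first term on the right differs from $\lambda u$ by at most $C\sigma/\alpha$. Since $|b'|\le e^{-3/\delta}$, we get (4.8).

If $u\le\delta$, then $b'(s_j)\rho^j=h'(u)[h(u)+h'(u)(v,e_j)]$. If $u>\delta$, then $h(u)=h'(u)=0$ and $|b'(s_j)|\le\sigma$. In both cases (4.9) follows. $\square$

Below, $j$ tends to infinity through the indices belonging to one fixed triple, so $\delta\to0$. All estimates are meant for sufficiently large such $j$. By (4.6),
$$|\eta|\le C,\qquad |u|\le C\le1/\delta\quad\text{at all times}.\tag{4.10}$$

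### 4.4. Proof of assertion (ii)

Choose $n$ such that $|\dot\alpha|/\alpha\le2-1/n$ for large $t$. In particular, $\alpha(t)\ge e^{-2t}/C$ for all $t$. We use the triple $(m,1,n)$, so that $z=y_m$. By (4.7) we can write $-(x_0,z)=1+3\gamma$ with $\gamma>0$.

By Lemma 4.3, for large $t$,
$$\lambda(t)=\frac d{dt}\Theta(x(t))+\big(x(t)-x_0,\nabla\Theta(x(t))\big),$$
and the last term tends to $1+3\gamma$. The function $\lambda$ is continuous on $[0,\infty)$ and does not depend on $j$. Together with (4.6), this gives
$$\int_{t'}^{t''}(\lambda-1)\,dt\ge2\gamma(t''-t')-C\quad(0\le t'\le t''),\qquad|\lambda|\le\frac C{\sqrt\alpha}.\tag{4.11}$$

*Case 1: $\eta\le-\delta^2$.* On $[0,1/\delta]$ the right-hand side of (4.8) is at most $Ce^{-1/\delta}\le\delta^2$. Hence $\dot u\le(\lambda-1)u$ there. Since $u(0)=\eta$, inequality (4.11) yields
$$u(1/\delta)\le-\delta^2e^{2\gamma/\delta-C},$$
contrary to (4.10).

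*Case 2: $\eta>-\delta^2$.* Let $t_1$ be the first time at which $\alpha=a_1$. As $t_1\to\infty$ with $j$, we have $|\dot\alpha|/\alpha\le2-1/n$ for $t\ge t_1$.

If $t\ge t_1$ and $u\le\delta/4$, then (4.9)–(4.11) give
$$(\alpha+h'(u)^2)\dot u\ge\nu^2-C\sqrt{a_1}=\nu^2(1-C\delta)\ge\nu^2/2,$$
so $\dot u\ge\nu^2/4$. In time $8/\sqrt{a_1}=8/(\delta\nu^2)$ this speed covers the distance $2/\delta$. Therefore
$$u(t)\ge\delta/4\qquad\text{for all }t\ge t_2:=t_1+8/\sqrt{a_1}.$$
By (4.3), $\alpha(t_2)\ge a_2$, and $\alpha\ge a_2e^{-2L}=\sigma/\delta^2$ on $[t_2,t_2+L]$. On this interval, consequently, $(\eta+\varepsilon)/u\ge-C\delta\ge-\gamma$.

Consider the function
$$G(t)=\int_\delta^{u(t)}\Big(1+\frac{h'(s)^2}{\alpha(t)}\Big)\frac{ds}s.$$
Equation (4.9) gives
$$\dot G=\lambda-1+\frac{\eta+\varepsilon}u+\frac1\alpha\left[-\frac{h(u)h'(u)}u-\frac{|\dot\alpha|}\alpha\int_u^\delta\frac{h'(s)^2}s\,ds\right].$$
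The bracket vanishes for $u\ge\delta$. For $u<\delta$ it is nonnegative by (4.2), since $1/s\le1/u$ in the integral. Thus, by (4.11),
$$G(t_2+L)-G(t_2)\ge\gamma L-C=\frac{\gamma}{\delta a_2}-C.$$

On the other hand, $\delta/4\le u\le1/\delta$, $h'\le1$, and $h'=0$ on $[\delta,\infty)$. Hence
$$G(t_2)\ge-\Big(1+\frac1{a_2}\Big)\ln4\ge-\frac3{a_2},\qquad G(t_2+L)\le2\ln\frac1\delta\le\frac1{a_2}.$$
We conclude that $\gamma/\delta\le4+Ca_2$, which is false for large $j$. This proves (ii).

### 4.5. Proof of assertion (iii)

In discrete time the early values of $\lambda$ may be negative and may cancel the instability. The factor $c$ is used to rule this out.

Let $\Lambda_k$ be the value of $\lambda$ at step $k$ for $z=y_m$. For $z=cy_m$ its value is $\lambda_k=c\Lambda_k$. Since $p=x_{k+1}-x_0$ converges weakly to $-x_0$, Lemma 4.3 gives $\Lambda_k\to-(x_0,y_m)>1$. Choose $c_0\in(0,1)$, $\gamma>0$ and $k_0$ such that $c_0\Lambda_k\ge1+2\gamma$ for $k\ge k_0$.

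Define polynomials in $c$ by $q_0=1$ and $q_{k+1}=c\Lambda_kq_k+1$. Then
$$\lim_{k\to\infty}\frac{q_k(c)}{\prod_{i=k_0}^{k-1}(c\Lambda_i)}=q_{k_0}(c)+\sum_{l=1}^\infty\frac{c^{-l}}{\Lambda_{k_0}\cdots\Lambda_{k_0+l-1}}.$$
This Laurent series converges for $|c|>c_0$, and its coefficient of $c^{-1}$ is nonzero. So it is nonzero at some rational $c\in(c_0,1)$. Fix this $c$ and use the triple $(m,c,1)$. We have $|q_k|\ge(1+\gamma)^k$ for large $k$.

*Case 1: $|\eta|\ge\delta^2$.* By (4.8) and (1.3),
$$|u_{k+1}-\lambda_ku_k-\eta|\le Cr^ke^{-3/\delta},\qquad u_0=\eta.$$
The sequence $\lambda_k$ is bounded, so $|u_k-\eta q_k|\le C^ke^{-3/\delta}$ for a suitable $C$. For $k=\lfloor\delta^{-1/2}\rfloor$ this error tends to zero with $\delta$, whereas $|\eta q_k|\to\infty$. This contradicts (4.10).

*Case 2: $|\eta|<\delta^2$.* Put $\bar u=\delta/2-\delta^4$. Since $n=1$, we have $h(u)=\mu(u-u_*)$ on $[-1/\delta,\bar u]$, where $\bar u\le u_*\le\delta/2$. Also $h'\le\mu$ on $[-1/\delta,\infty)$, and $\nu\le\mu\le1$. Hence (4.3) gives
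$$\sigma\le\delta^2\mu^2e^{-2/\delta^3}.$$

Let $k$ be the first index with $\alpha_k\le\delta^2\mu^2$. Then $k>k_0$ and $\alpha_k\ge\delta^2\mu^2/r$. For $k\le i\le k+3+1/\delta$,
$$|\varepsilon_i|\le Cr^{4+1/\delta}e^{-2/\delta^3}\le\delta^2.$$
For these $i$ put $f_i=\eta+(\lambda_i-1)u_i+\varepsilon_i$. Then $|f_i|\le C$, and $f_i\ge\gamma u_i$ whenever $u_i\ge\delta/4$. Equation (4.9) gives
$$u_{i+1}\ge u_i+\frac{\gamma u_i}{1+h'(u_i)^2/\alpha_i}\qquad\text{if }u_i\ge\delta/4,\tag{4.12}$$
$$u_{i+1}-u_*=\frac{\alpha_i}{\alpha_i+\mu^2}\,(u_i-u_*+f_i)\qquad\text{if }u_i\le\bar u.\tag{4.13}$$
In particular, $u_i\ge\bar u$ implies $u_{i+1}\ge\bar u$.

We follow three steps. First, (4.12) and (4.13) give $u_{k+1}\ge\delta/2-C\delta^2$.

Second, if $u_{k+1}\le\bar u$, the last factor in (4.13) for $i=k+1$ is at least $\gamma\delta/4-C\delta^2>0$. So $u_{k+2}\ge\bar u$ in either case.

Third, $\mu^2/\alpha_{k+2}\le r^3/\delta^2$, and (4.12) gives
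$$u_{k+3}\ge\bar u+\delta^3/C\ge\delta/2.$$

From now on $h'(u_i)=0$, so (4.12) reads $u_{i+1}\ge(1+\gamma)u_i$. After $\lfloor1/\delta\rfloor$ further steps, $u$ is at least $(1+\gamma)^{\lfloor1/\delta\rfloor}\delta/2$, contrary to (4.10). Theorem 2.4 is proved. $\square$

## 5. Proof of Theorem 2.7

We place $x_0$ on widely separated parts of the spectrum, where the nonlinearity is almost invisible. The trajectory is then compared with the linear Tikhonov error, as in [7].

Let $A=\varphi'(0)$, and let $P_\tau$ be the spectral projection of $AA^*$ for $(0,\tau]$. As $\tau\to0$, these projections tend to zero strongly, hence uniformly on compact sets. Also $\varphi'(x)-A=\varphi''(0)(x,\cdot)+o(\|x\|)$. Since the range of $A$ is not closed, $P_\tau\ne P_{\tau/2}$ for arbitrarily small $\tau$.

We can therefore choose numbers $0<\tau_n\le1$ with $\tau_{n+1}\le\tau_n/4$, and unit vectors $w_n\in\operatorname{Ran}(P_{\tau_n}-P_{\tau_n/2})$, such that
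$$\|P_{\tau_n}(\varphi'(x)-A)\|\le2^{-n}\|x\|\qquad\text{for }\|x\|^2\le2^n\tau_n.\tag{5.1}$$
Put
$$x_0=\frac1{16}\sum_{n\ge1}A^*w_n,\qquad \alpha(t)=e^{-t/2}.$$
Then $\|x_0\|^2<\alpha(0)$. If $x_0=A^*w$, then $(P_{\tau_n}-P_{\tau_n/2})w=w_n/16$ for every $n$, contrary to Bessel's inequality. So $x_0\notin\operatorname{Ran}A^*$.

Suppose that $\|x\|^2$ reaches $\alpha$, and consider the first time at which it does. In the notation of (3.2), put
$$d=\alpha(A^*A+\alpha I)^{-1}x_0,\qquad \omega=\frac1{16}\sum_nAA^*(AA^*+\alpha I)^{-1}w_n.$$
Then $x_0=A^*\omega+d$ and $Ad=\alpha\omega$, so (3.2) becomes
$$X=d+(B^*B+\alpha I)^{-1}\big[B^*(R+(A-B)d)+\alpha(A-B)^*\omega\big].\tag{5.2}$$
The spectral theorem gives
$$\|d\|^2\le\frac{\alpha}{256}\sum_n\min\Big(\frac{\tau_n}\alpha,\frac{2\alpha}{\tau_n}\Big)\le\frac\alpha{64}.$$

The vector $AA^*(AA^*+\alpha I)^{-1}w_n$ lies in $\operatorname{Ran}P_{\tau_n}$ and has norm at most $\min(1,\tau_n/\alpha)$. Its image under $(A-B)^*$ has norm at most $2^{-n}\sqrt\alpha$. This follows from (5.1) if $\alpha\le2^n\tau_n$, and from $\|A-B\|\le\sqrt\alpha$ otherwise. Hence $\|(A-B)^*\omega\|\le\sqrt\alpha/16$.

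Finally, $\|R\|\le\alpha/2$ and $\|(B^*B+\alpha I)^{-1}B^*\|\le1/(2\sqrt\alpha)$. So (5.2) yields
$$\|X\|\le\Big(\frac18+\frac14+\frac1{16}+\frac1{16}\Big)\sqrt\alpha=\frac{\|x\|}2.$$
Thus $(\dot x,x)\le-\|x\|^2/2$ and $\frac d{dt}\ln(\|x\|^2/\alpha)\le-1/2$, a contradiction. Therefore $\|x(t)\|<e^{-t/4}$ for all $t$, and $x_0\in D(\varphi)$. $\square$

## References

1. R. G. Airapetyan, A. G. Ramm and A. B. Smirnova, Continuous analog of the Gauss–Newton method, *Math. Models Methods Appl. Sci.* **9** (1999) 463–474; arXiv:math-ph/9911038.
2. A. B. Bakushinskii, The problem of the convergence of the iteratively regularized Gauss–Newton method, *Comput. Math. Math. Phys.* **32** (1992) 1353–1359.
3. A. B. Bakushinskii, M. Yu. Kokurin and M. M. Kokurin, Direct and converse theorems for iterative methods of solving irregular operator equations and finite difference methods for solving ill-posed Cauchy problems, *Zh. Vychisl. Mat. Mat. Fiz.* **60** (2020) 939–962.
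4. A. B. Bakushinskii, M. Yu. Kokurin and N. A. Yusupova, Necessary conditions for the convergence of iterative methods for solving irregular nonlinear operator equations, *Zh. Vychisl. Mat. Mat. Fiz.* **40** (2000) 986–996.
5. B. Blaschke, A. Neubauer and O. Scherzer, On convergence rates for the iteratively regularized Gauss–Newton method, *IMA J. Numer. Anal.* **17** (1997) 421–436.
6. H. W. Engl, K. Kunisch and A. Neubauer, Convergence rates for Tikhonov regularisation of non-linear ill-posed problems, *Inverse Problems* **5** (1989) 523–540.
7. Q. Jin, A convergence analysis of the iteratively regularized Gauss–Newton method under the Lipschitz condition, *Inverse Problems* **24** (2008) 045002; arXiv:0803.2373.
8. Q. Jin and U. Tautenhahn, On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems, *Numer. Math.* **111** (2009) 509–558; arXiv:0810.4185.
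9. B. Kaltenbacher, A. Neubauer and A. G. Ramm, Convergence rates of the continuous regularized Gauss–Newton method, *J. Inverse Ill-Posed Probl.* **10** (2002) 261–280.
10. W. F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, *Math. Program.* **147** (2014) 253–276; arXiv:1309.7922.
11. A. Neubauer, On converse and saturation results for Tikhonov regularization of linear ill-posed problems, *SIAM J. Numer. Anal.* **34** (1997) 517–527.
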